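\documentclass[10pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\var}{var}

\title{Convex Schr\"odinger operators: harmonic approximation\\ at all temperatures without condition numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semiclassical analysis compares a Schr\"odinger operator with a harmonic oscillator, provided the coupling is large in terms of the dimension and the conditioning of the potential. We show that for convex potentials the thermodynamics can be compared without any such condition. Let $V$ be a confining convex potential on $\R^n$, with hard walls allowed, and let $\omega_1,\dots,\omega_n$ be the eigenvalues of the inverse covariance matrix of the ground state of $-\Delta+V$. At every inverse temperature $\beta$, the log-partition function of the excitation spectrum is bounded on both sides by Planck's formula with these frequencies. The only losses are universal constants and, in the upper bound, a factor $\log^2(e+\beta\omega_i)$ in the $i$-th frequency. Neither the dimension nor any condition number appears. We also show that the entropy at every energy agrees with that of the oscillator up to a factor $O(\log\log n)$. The proof combines the recent solution of the Kannan--Lov\'asz--Simonovits conjecture with an inequality between mutual information and Fisher information for log-concave pairs.
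\end{abstract}

{\footnotesize\tableofcontents}

\section{Introduction}

Much of what is known about the spectrum of a Schr\"odinger operator
\[
\cH=-\Delta+V
\]
in many variables comes from replacing it by a system of independent oscillators. This is justified in the semiclassical limit \cite{Sim83}. Quantum algorithms and many-body physics need versions of the approximation that remain valid when the dimension is large and the oscillators have very different frequencies.

Gribling, Apers, Nieuwboer and Walter \cite{GANW25} gave a non-asymptotic version for $-\frac12\Delta+\gamma^2f$ with $f$ self-concordant. It controls the two lowest eigenvalues once $\gamma$ exceeds a polynomial in $n$ and in the conditioning of the Hessian of $f$ at its minimizer. They remove the conditioning by passing to a Laplace--Beltrami operator, for which $\gamma\gtrsim(n\log n)^5$ suffices. They ask whether the dependence on $n$ can be removed, and whether global tools such as Poincar\'e inequalities can replace the local analysis.

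In this work we give a global harmonic approximation for the ordinary Laplacian. It holds for every convex potential, hence for every coupling, and it covers all energy scales. The oscillator is fitted to the ground state instead of to a Taylor expansion.

By a \emph{convex potential} we mean a lower semicontinuous convex function $V\colon\R^n\to\R\cup\{\infty\}$ that is finite on some ball and tends to infinity as $|x|\to\infty$. Dirichlet conditions are imposed where $V$ becomes infinite, so barriers and Dirichlet Laplacians of convex bodies are included. Let $\lambda_0<\lambda_1\le\cdots$ be the eigenvalues of $\cH$, let $\psi$ be its normalized positive ground state, and put
\[
E_k=\lambda_k-\lambda_0,\qquad Z(\beta)=\sum_{k\ge0}e^{-\beta E_k},\qquad F(\beta)=\log Z(\beta).
\]
Let $\Sigma$ be the covariance matrix of the density $\psi^2$. We call the eigenvalues $\omega_1\le\dots\le\omega_n$ of $\Sigma^{-1}$ the \emph{frequencies} of $\cH$. The oscillator $\cH_0=-\Delta+\frac14|\Sigma^{-1}x|^2$ has the same ground state covariance. Its log-partition function is given by Planck's formula
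\[
F_0(\beta)=\sum_{i=1}^n\phi(\beta\omega_i),\qquad \phi(x)=-\log(1-e^{-x}).
\]
Throughout, $c$ and $C$ denote positive universal constants, whose values may change.

\begin{theorem}[Harmonic approximation at all temperatures]\label{thm:main}
Let $q(x)=x/\log^2(e+x)$. For every $n$, every convex potential on $\R^n$ and every $\beta>0$,
\[
c\sum_{i=1}^n\phi(\beta\omega_i)\;\le\;\log\Tr e^{-\beta(\cH-\lambda_0)}\;\le\;C\sum_{i=1}^n\phi\bigl(q(c\beta\omega_i)\bigr).
\]
\end{theorem}

Thus a single $n\times n$ matrix, measured in the ground state, governs the thermodynamics of $\cH$ at all temperatures. The logarithm in $q$ can be traded for a very mild dependence on $n$. Let
\[
S(E)=\inf_{\beta>0}\bigl(\beta E+F(\beta)\bigr)
\]
be the largest von Neumann entropy of a state with mean energy at most $\lambda_0+E$, and define $S_0$ likewise for $\cH_0$.

\begin{theorem}[Entropy at all energies]\label{thm:entropy}
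For every convex potential on $\R^n$ and every $E>0$,
\[
c\,S_0(E)\le S(E)\le C\log\log(16n)\,S_0(E).
\]
\end{theorem}

Individual eigenvalues cannot be compared up to constant factors. Already for $n=1$, the level $E_k$ grows like $k^2$ for an interval and like $k^{2/3}$ for $V=|x|$. Log-concavity of the ground state is also not a sufficient hypothesis. The potential $-2/\cosh^2x$ has ground state proportional to $1/\cosh x$, but it has continuous spectrum.

In Section~\ref{sec:applications} we draw three consequences for convex potentials. Debye's law follows from a power law for the frequencies, uniformly in $n$. The temperature at which the ground state takes over the Gibbs state is determined up to a factor $O(\log\log n)$. Finally, at most $\binom{n+m}{m}^C$ eigenvalues lie within $m$ spectral gaps of $\lambda_0$.

All results use the solution of the Kannan--Lov\'asz--Simonovits (KLS) conjecture in the preprint \cite{BKL26}, stated below as Theorem~\ref{thm:kls}.

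\subsection{Technical overview: Information inequalities}

The ground energy may exceed the temperature by an arbitrarily large factor. Estimating $\Tr e^{-\beta\cH}$ and $\lambda_0$ separately is therefore of little use. We instead trap $F(\beta)$ between two mutual informations. It is at least the mutual information between two positions of the ground state diffusion at time distance $\beta/2$. It is at most the mutual information between antipodal positions of the Feynman--Kac loop of length $\beta$. Convexity of $V$ makes both pairs jointly log-concave.

For such pairs $(X,Y)$ we prove two inequalities that are familiar for Gaussians. The first bounds $I(X;Y)$ from below by the drop in the log-determinant of the covariance of $X$. The second bounds it from above by Fisher information, at a logarithmic price for each direction in which $X$ is wide.

To prove the second, we reveal $Y$ gradually and apply the KLS inequality at each instant. This requires the conditional covariance of $X$ to stay bounded, which it need not do. Whenever it grows, we pause and observe $X$ along the offending directions. The first inequality shows that these extra observations account for at most half of the information gathered.

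\subsection{Technical overview: From the ground state to all temperatures}

The resulting bound on $F(\beta)$ involves the covariance of the Gibbs state, which must still be related to $\Sigma$. Exciting a few slow modes could conceivably widen many fast ones. To rule this out we consider the increments of the loop over a short time $\tau$. A direction of variance at least $\tau$ is visible in each of about $\beta/\tau$ increments. A Cram\'er--Rao argument therefore shows that few such directions can appear as the temperature rises.

This gives a differential inequality for $F$ with a free scale parameter (Proposition~\ref{prop:ode}). We integrate it one dyadic scale at a time. The sum over scales is the source of the logarithms in Theorems~\ref{thm:main} and~\ref{thm:entropy}.

\subsection{Open questions}

\paragraph{The logarithmic loss.} We do not know whether $q(x)$ can be replaced by $x$, or equivalently whether the factor $\log\log(16n)$ can be removed. No loss occurs if every frequency is replaced by the smallest one, see \eqref{eq:smallest}.

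\paragraph{Algorithms and curved metrics.} Our frequencies are defined by the ground state, and we do not study the cost of computing them. Our proofs also use the flat metric, through the log-concavity of the heat kernel. Is there an analogue for the Laplace--Beltrami operators of \cite{GANW25}?

\subsection{Related work}

\paragraph{Convex potentials.} Brascamp and Lieb \cite{BL76} proved that ground states and heat kernels are log-concave. Andrews and Clutterbuck \cite{AC11} found the sharp bound on the gap in terms of the diameter. The estimate $E_1\asymp\omega_1$ is an immediate consequence of \cite{BL76} and the KLS theorem. For uniformly convex potentials, the whole spectrum can be bounded below by that of an oscillator using Lipschitz transport maps, following E.~Milman \cite{Mil18}. That comparison rests on pointwise bounds for a Hessian, which we do not assume.

Dimension-free upper bounds on $\lambda_0$ for convex bodies were obtained recently \cite{CS26,Har26}. They concern the quantity that we subtract. Reading excitation energies from ground state fluctuations goes back to Feynman's theory of liquid helium \cite{Fey54}, where it gives variational upper bounds. We know of no earlier two-sided estimate of $F$ that is uniform in both the dimension and the shape of the potential.

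\paragraph{Localization and information.} Stochastic localization is due to Eldan \cite{Eld13}, and we use its filtering interpretation \cite{EM22}. The idea of paying a little information to reduce a covariance appears in \cite{Eld20}. Aras, Lee, Pananjady and Courtade \cite{ALPC19} bound mutual information by Fisher information for log-concave priors and general channels. For weak channels their bound involves the dimension and the square root of the Fisher information. Theorem~\ref{thm:info} is linear and dimension-free, under the stronger hypothesis of joint log-concavity.

\section{Preliminaries}

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm, and $\log_+=\max(\log,0)$. We write $X_L$ for the orthogonal projection of $X$ on a subspace $L$. The letter $G$ denotes an independent standard Gaussian vector. Note that
\begin{equation}\label{eq:phi}
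\phi(x)\ge\max\{e^{-x},\log(1/x)\}.
\end{equation}

\subsection{Log-concave measures}

A random vector is \emph{log-concave} if it has a log-concave density. This property passes to conditional laws and, by Pr\'ekopa's theorem, to marginals.

\begin{theorem}[KLS inequality, {\cite[Thm.~1.1]{BKL26}}]\label{thm:kls}
There is a universal $\kappa\ge1$ such that every log-concave $X$ and every locally Lipschitz square-integrable $g$ satisfy
$\var g(X)\le\kappa\|\Cov X\|\,\E|\nabla g(X)|^2$.
\end{theorem}

Suppose $X$ is log-concave and centered with identity covariance. Then $\var(X^TBX)\le4\kappa\|B\|_\HS^2$ for symmetric $B$; this case of the KLS inequality was proved earlier in \cite{Let26}. By duality, every centered random variable $\eta$ on the same probability space satisfies
\begin{equation}\label{eq:quad}
|\E[\eta X]|^2\le\E\eta^2,\qquad \|\E[\eta XX^T]\|_\HS^2\le4\kappa\,\E\eta^2 .
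\end{equation}

If the density of $X$ is $e^{-x^TQx/2}$ times a log-concave function, with $Q\succ0$, the Brascamp--Lieb inequality \cite{BL76} states that
\begin{equation}\label{eq:BL}
\var g(X)\le\E[\nabla g^TQ^{-1}\nabla g],\qquad\text{in particular}\quad\Cov X\preceq Q^{-1}.
\end{equation}

Finally, the differential entropy of a log-concave vector in $\R^d$ satisfies
\begin{equation}\label{eq:slicing}
\tfrac12\log\det\Cov X-Cd\le h(X)\le\tfrac12\log\det(2\pi e\Cov X).
\end{equation}
The lower bound is the slicing theorem \cite{KL25}. The upper bound holds for all random vectors and implies
\begin{equation}\label{eq:capacity}
I(X;X+G)\le\tfrac12\log\det(\Id+\Cov X).
\end{equation}

\subsection{Stochastic localization}\label{sec:filter}

Let $W$ be log-concave and let $B$ be an independent Brownian motion. An \emph{observation process} is a solution of $dO_t=C_tW\,dt+dB_t$, where $C_t$ is a bounded symmetric matrix adapted to the filtration $\cF_t$ of $O$. Write $\E_t$ and $\Cov_t$ for conditioning on $\cF_t$. We use three standard facts from filtering theory \cite{LS01}.

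First, the conditional density of $W$ is proportional to its original density times
\begin{equation}\label{eq:posterior}
\exp\bigl(z_t^Tw-\tfrac12w^TQ_tw\bigr),\qquad z_t=\int_0^tC_s\,dO_s,\quad Q_t=\int_0^tC_s^2\,ds .
\end{equation}
In particular it is log-concave. Second, there is an $\cF_t$-Brownian motion $\tilde B$ such that every square-integrable function $\xi$ of $W$ satisfies
\begin{equation}\label{eq:filter}
d\,\E_t\xi=\Cov_t(\xi,C_tW)\,d\tilde B_t .
\end{equation}
The analogous formula holds if a linear image $U$ of $W$ is added to the filtration. Third, Girsanov's theorem gives
\begin{equation}\label{eq:duncan}
I(U;\cF_T)=\frac12\,\E\int_0^T\bigl|C_t\bigl(\E_t[W\mid U]-\E_tW\bigr)\bigr|^2dt .
\end{equation}

\subsection{Convex Schr\"odinger operators}\label{sec:operators}

The operator $\cH$ is defined by the form $\int|\nabla u|^2+Vu^2$ on those $u\in H^1(\R^n)$ for which it is finite. A convex potential grows at least linearly, so the spectrum is discrete and $Z(\beta)<\infty$.

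We call $V$ \emph{regular} if it is smooth on $\R^n$ and $\delta\,\Id\preceq\nabla^2V\preceq\delta^{-1}\Id$ for some $\delta>0$. By Appendix~\ref{app}, it suffices to prove our bounds on $F$ and $E_1$ for regular potentials, and we assume regularity from now on.

Let $K_t(x,y)$ be the kernel of $e^{-t(\cH-\lambda_0)}$. The Feynman--Kac formula reads
\[
K_t(x,y)=\frac{e^{t\lambda_0-|x-y|^2/4t}}{(4\pi t)^{n/2}}\;\E\exp\Bigl(-\int_0^tV\bigl(x+\tfrac st(y-x)+\sqrt2\,b_s\bigr)ds\Bigr),
\]
where $b$ is a Brownian bridge. The expectation is jointly log-concave in $(x,y)$, and $\psi$ is log-concave \cite{BL76}. Differentiating twice bounds the Hessian of $\log K_t$ from below. Hence this Hessian is bounded, locally uniformly in $t>0$.

The ground state identity
\begin{equation}\label{eq:gs}
\langle g\psi,(\cH-\lambda_0)g\psi\rangle=\int|\nabla g|^2\psi^2
\end{equation}
shows that $1/E_1$ is the Poincar\'e constant of $\psi^2$. Linear test functions and Theorem~\ref{thm:kls} give
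\begin{equation}\label{eq:gap}
\omega_1/\kappa\le E_1\le\omega_1 .
\end{equation}

\section{Information inequalities for log-concave pairs}

\subsection{Lower bound on mutual information}

\begin{lemma}[Reducing a covariance costs information]\label{lem:det}
Let $W$ be log-concave and let $U$ be a linear image of $W$ with invertible covariance. For every observation process and every $T<\infty$,
\[
\log\det\Cov U-\log\det\E\Cov_TU\le6\kappa\,I(U;\cF_T).
\]
Moreover, every jointly log-concave pair $(X,Y)$ satisfies
\begin{equation}\label{eq:det}
\log\det\Cov X-\log\det\E\Cov(X\mid Y)\le6\kappa\,I(X;Y).
\end{equation}
\end{lemma}

\begin{proof}
Let $A_t=\Cov_tU$, $\bar U=A_t^{-1/2}(U-\E_tU)$ and $\eta=C_t(\E_t[W\mid U]-\E_tW)$. Put $v_k=\E_t[\eta_k\bar U]$ and $R_k=\E_t[\eta_k\bar U\bar U^T]$. By \eqref{eq:filter},
\[
A_t^{-1/2}\,dA_t\,A_t^{-1/2}=\sum_kR_k\,d\tilde B_{k,t}-\sum_kv_kv_k^T\,dt .
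\]
By It\^o's formula and \eqref{eq:quad}, the drift of $-\log\det A_t$ is
\[
\sum_k\Bigl(|v_k|^2+\tfrac12\|R_k\|_\HS^2\Bigr)\le3\kappa\,\E_t|\eta|^2 .
\]
Let $T_j\uparrow T$ be stopping times that localize the martingale part. By concavity of $\log\det$ and \eqref{eq:duncan},
\[
\log\det A_0-\log\det\E A_{T_j}\le\log\det A_0-\E\log\det A_{T_j}\le6\kappa\,I(U;\cF_T).
\]
The martingale $\E_tU$ is continuous and bounded in $L^2$, so $\E A_{T_j}\to\E A_T$. This proves the first claim.

For the second, take $W=(X,Y)$ and $U=X$, and let $C_t$ be the projection on the $Y$-coordinates. Then $I(X;\cF_T)\le I(X;Y)$ by data processing, and $\E\Cov_TX\to\E\Cov(X\mid Y)$ as $T\to\infty$.
\end{proof}

\subsection{Upper bound on mutual information}

\begin{theorem}[Mutual information and Fisher information]\label{thm:info}
Let $(X,Y)$ have a smooth positive log-concave density whose logarithm has bounded Hessian. Let $\zeta=\nabla_x\log p(y\mid x)$, evaluated at $(X,Y)$, and let $\sigma_i^2$ be the eigenvalues of $\Cov X$. For every $r>0$,
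\[
I(X;Y)\le\sum_{i:\,\sigma_i^2>r}\log\Bigl(1+\frac{\sigma_i^2}r\Bigr)+19\kappa^2r\,\E|\zeta|^2 .
\]
\end{theorem}

\begin{proof}
Rescale $X$ so that $r=1$. Let $L$ be spanned by the eigenvectors with $\sigma_i^2>1$, and write $W=(X_L,X_\perp,Y)$. Then $\Cov X_\perp\preceq\Id$. Put $A_t=\Cov_tX_\perp$ and $\Lambda=6\kappa$.

\emph{The observations.} Fix $\delta>0$. For $t<1$ let $C_t^2=P_L+\delta\,\Id$, where $P_L$ is the projection on $L$. Choose Lipschitz functions $\chi,a\colon[0,\infty)\to[0,1]$ with
\[
\chi=0\text{ on }[0,\Lambda],\quad\chi=1\text{ on }[2\Lambda,\infty),\qquad a=1\text{ on }[0,2\Lambda],\quad a=0\text{ on }[3\Lambda,\infty).
\]
For $t\ge1$ let $C_t=\operatorname{diag}(0,\chi(A_t),a_t\Id)$, where $a_t=a(\|A_t\|)$. Since $Q_t\succeq\delta\,\Id$, this is a bounded, locally Lipschitz function of $(z_t,Q_t)$. The process therefore exists for all time.

For $T>1$, formula \eqref{eq:duncan} gives $I(X;\cF_T)=I(X;\cF_1)+I_X+I_Y<\infty$, where
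\[
I_X=\frac12\E\int_1^T\Tr\bigl[\chi(A_t)^2A_t\bigr]dt,\qquad
I_Y=\frac12\E\int_1^Ta_t^2\,\E_t|g_t(X)-\E_tY|^2dt
\]
and $g_t(x)=\E_t[Y\mid X=x]$. By \eqref{eq:capacity},
\[
I(X;\cF_1)\le I(W;\cF_1)\le\tfrac12\log\det(\Id+\Cov X_L)+o(1)\qquad\text{as }\delta\to0 .
\]

\emph{Bounding $I_X$.} By \eqref{eq:filter}, the quadratic variation of $\E_tX_\perp$ grows at rate at least $\Tr[\chi(A_t)^2A_t^2]$ for $t\ge1$. Hence
\begin{equation}\label{eq:pin}
2\Lambda I_X\le\E\int_1^T\Tr\bigl[\chi(A_t)^2A_t^2\bigr]dt\le\Tr[A_0-\E A_T].
\end{equation}
We have $\E A_T\preceq A_0\preceq\Id$. Using $1-x\le-\log x$ and Lemma~\ref{lem:det},
\[
\Tr[A_0-\E A_T]\le\Tr[\Id-A_0^{-1}\E A_T]\le\log\frac{\det A_0}{\det\E A_T}\le6\kappa\,I(X;\cF_T).
\]
Thus $I_X\le\frac12I(X;\cF_T)$.

\emph{Bounding $I_Y$.} For $t\ge1$ we have $\Cov_tX_L\preceq\Id$ by \eqref{eq:BL} and \eqref{eq:posterior}. So $\|\Cov_tX\|\le1+3\Lambda\le19\kappa$ whenever $a_t\ne0$, and Theorem~\ref{thm:kls} yields
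\[
I_Y\le\frac{19\kappa^2}2\,\E\int_1^Ta_t^2\|\nabla g_t(X)\|_\HS^2\,dt .
\]
The matrix $Q_t$ is block diagonal. Given $\cF_t$ and $X=x$, the density of $Y$ is therefore proportional to $p(y\mid x)$ times a Gaussian factor that does not depend on $x$. Differentiating in $x$ gives $\nabla g_t(X)=\Cov_t(Y,\zeta\mid X)$. By \eqref{eq:filter} with $X$ added to the filtration, the last integral is the quadratic variation on $[1,T]$ of the martingale $\E_t[\zeta\mid X]$. Its expectation is at most $\E|\zeta|^2$.

Combining the three bounds, we obtain for all $T>1$
\[
I(X;\cF_T)\le\log\det(\Id+\Cov X_L)+19\kappa^2\E|\zeta|^2+o(1).
\]

\emph{The observations reveal $Y$.} By \eqref{eq:pin}, the total time during which $\|A_t\|>2\Lambda$ is almost surely finite. Hence $\int_1^\infty a_t^2dt=\infty$. If $O^Y$ is the last block of $O$, the law of large numbers for martingales gives $\int_1^Ta_t\,dO^Y_t\big/\int_1^Ta_t^2\,dt\to Y$. So $Y$ is $\cF_\infty$-measurable, and $I(X;Y)\le\lim_TI(X;\cF_T)$. Letting $\delta\to0$ completes the proof.
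\end{proof}

\subsection{Wide directions are hard to estimate}

The next lemma assumes no upper bound on the variances in $L$.

\begin{lemma}\label{lem:mmse}
Let $X$ be log-concave and $\tau>0$. Let $L$ be spanned by the eigenvectors of $\Cov X$ with eigenvalue at least $\tau$. If $Y=X+\sqrt\tau\,G$, then
$\E\,|X_L-\E[X_L\mid Y]|^2\ge c\,\tau\dim L$.
\end{lemma}

\begin{proof}
Rescale so that $\tau=1$, and let $d=\dim L\ge1$. The vector $\tilde X=((\Cov X_L)^{-1/2}X_L,X_\perp)$ has covariance at most $\Id$. Put $\tilde Y=\tilde X+G$ and $A=\Cov(\tilde X\mid\tilde Y)$, so that $A\preceq\Id$ by \eqref{eq:BL}. For a unit vector $u\in L$, the function $\E[u^T\tilde X\mid\tilde Y]$ of $\tilde Y$ has gradient $Au$. Theorem~\ref{thm:kls} for $\tilde Y$ gives
\[
1-\E[u^TAu]=\var\E[u^T\tilde X\mid\tilde Y]\le2\kappa\,\E|Au|^2\le2\kappa\,\E[u^TAu].
\]
Hence $\E\Tr[P_LA]\ge3\alpha d$, where $\alpha=1/(9\kappa)$.

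Now condition on $Y_\perp=\tilde Y_\perp$, and let $b_1\ge\dots\ge b_d$ be the eigenvalues of $\Cov(X_L\mid Y_\perp)$. They dominate the eigenvalues of $\Cov(\tilde X_L\mid Y_\perp)$. So the best affine estimator of $\tilde X_L$ from $\tilde Y_L$ has conditional mean square error at most $\sum_i\min(1,b_i)$. It follows that $\E\sum_i\min(1,b_i)\ge3\alpha d$. The number $d'=\#\{i:b_i\ge\alpha\}$ thus has mean at least $2\alpha d$, and $d'\ge\alpha d$ with probability at least $\alpha$.

Fix a value of $Y_\perp$ in this event, and let $L'\subseteq L$ be spanned by the top $d'$ eigenvectors of the conditional covariance. Under the conditional law, \eqref{eq:slicing} and \eqref{eq:capacity} give
\[
h(X_{L'}\mid Y_L)\ge h(X_{L'})-I(X_L;Y_L)\ge\frac12\sum_{i\le d'}\log b_i-Cd'-\frac12\sum_{i\le d}\log(1+b_i)\ge-Cd'.
\]
The last step uses $b_i\ge\alpha$ for $i\le d'$, $b_i<\alpha$ for $i>d'$, and $d\le d'/\alpha$. On the other hand, $h(X_{L'}\mid Y_L)\le\frac{d'}2\log(2\pi e\,v/d')$, where $v$ is the minimal mean square error of $X_{L'}$. So $v\ge cd'$. Averaging over $Y_\perp$ proves the lemma.
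\end{proof}

\section{Harmonic approximation of the partition function}

In this section we prove Theorem~\ref{thm:main}.

\subsection{Lower bound on \texorpdfstring{$F$}{F}}

Let $t=\beta/2$, and let $(X,Y)$ have the log-concave density $\psi(x)K_t(x,y)\psi(y)$. Both marginals are $\psi^2$. By Jensen's inequality,
\[
I(X;Y)=\E\log\frac{K_t(X,Y)}{\psi(X)\psi(Y)}\le\log\iint K_t^2=F(\beta).
\]
Choose orthonormal coordinates in which $\psi^2$ is centered and $\Sigma=\operatorname{diag}(1/\omega_i)$. By \eqref{eq:gs}, the unit vector $\sqrt{\omega_i}\,x_i\psi$ has mean energy $\omega_i$ with respect to $\cH-\lambda_0$. Jensen's inequality for its spectral measure gives
\[
\E\var(X_i\mid Y)=\frac1{\omega_i}-\bigl\|e^{-t(\cH-\lambda_0)}x_i\psi\bigr\|_2^2\le\frac{1-e^{-\beta\omega_i}}{\omega_i}.
\]
By Hadamard's inequality, the left side of \eqref{eq:det} is at least $F_0(\beta)$. Therefore
\begin{equation}\label{eq:lower}
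F(\beta)\ge\frac{F_0(\beta)}{6\kappa}.
\end{equation}

\subsection{Proof strategy for the upper bound}

The \emph{loop} of length $\beta$ is the stationary $\beta$-periodic process $(X_t)$ whose values at times $t_1<\dots<t_k<t_1+\beta$ have density
\[
Z(\beta)^{-1}K_{t_2-t_1}(x_1,x_2)\cdots K_{t_k-t_{k-1}}(x_{k-1},x_k)\,K_{\beta-t_k+t_1}(x_k,x_1).
\]
These densities are log-concave. We write $\E_\beta$ for the expectation and $\Sigma_\beta$ for the covariance of $X_0$, with eigenvalues $\sigma_i^2(\beta)$. The matrix $\Sigma_\beta$ is real-analytic in $\beta$ and tends to $\Sigma$ as $\beta\to\infty$. Recall that $-F'$ and $F''$ are the mean and variance of the excitation energy in the Gibbs state. They decay exponentially as $\beta\to\infty$, as does $F$.

We measure how far the Gibbs state and the ground state extend beyond a scale $r$ by
\[
\Psi_\beta(r)=\sum_i\log_+\frac{\sigma_i^2(\beta)}r,\qquad
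\Psi(r)=\sum_i\log_+\frac1{r\omega_i}=\int_r^\infty N(t)\frac{dt}t ,
\]
where $N(t)=\#\{i:t\omega_i<1\}$. We first bound $F$ in terms of $\Psi_\beta$ (Lemma~\ref{lem:thermal}). We then bound $\Psi_\beta$ in terms of $\Psi$ (Lemma~\ref{lem:width}). Finally we integrate the resulting differential inequality (Proposition~\ref{prop:chain}).

\begin{lemma}\label{lem:thermal}
For all $\beta,r>0$ we have $F(\beta)\le\Psi_\beta(r)+Cr|F'(\beta)|$.
\end{lemma}

\begin{proof}
Let $(X,Y)=(X_0,X_{\beta/2})$, $K=K_{\beta/2}$ and $Z=Z(\beta)$. The pair has density $p=K^2/Z$; let $\theta$ be its marginal. By Jensen's inequality, and because $K$ has operator norm one,
\[
e^{-I(X;Y)/2}\le\E\sqrt{\frac{\theta(X)\theta(Y)}{p(X,Y)}}=Z^{-1/2}\bigl\langle\sqrt\theta,K\sqrt\theta\bigr\rangle\le Z^{-1/2}.
\]
So $F(\beta)\le I(X;Y)$.

The score $\zeta$ equals $2\nabla_x\log(K(x,y)/\psi(x))$ minus its conditional mean given $X$. Expanding $K$ in eigenfunctions and using \eqref{eq:gs},
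\[
\E|\zeta|^2\le\frac4Z\iint\Bigl|\nabla_x\frac{K(x,y)}{\psi(x)}\Bigr|^2\psi(x)^2\,dx\,dy=\frac4Z\sum_kE_ke^{-\beta E_k}=4|F'(\beta)|.
\]
Now apply Theorem~\ref{thm:info} at scale $2r$, noting that $1+\sigma^2/(2r)\le\sigma^2/r$ when $\sigma^2>2r$.
\end{proof}

\subsection{Dependence on the temperature}

For $0<\tau\le\beta/4$ define the normalized covariance of an increment,
\[
D_\tau(\beta)=\frac1{2\tau}\E_\beta\bigl[(X_\tau-X_0)(X_\tau-X_0)^T\bigr].
\]

\begin{lemma}[Sensitivity]\label{lem:speed}
For $0<\tau\le\beta/4$ we have $D_\tau(\beta)\preceq\Id$ and
\[
\bigl\|\Sigma_\beta^{-1/2}(\partial_\beta\Sigma_\beta)\Sigma_\beta^{-1/2}\bigr\|_\HS^2\le4\kappa F''(\beta),\qquad
\|\partial_\beta D_\tau(\beta)\|_\HS^2\le16\,\frac\tau\beta\,F''(\beta).
\]
\end{lemma}

\begin{proof}
Fix $T=\beta/2$, and let $R$ be a polynomial in finitely many $X_t$ with $0\le t\le T$. For loops of length $s>T$, the function $\bar R=\E_s[R\mid X_0,X_T]$ does not depend on $s$, and
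\[
\E_sR=Z(s)^{-1}\iint\bar R\,K_T\,K_{s-T}.
\]
Here $\bar RK_T\in L^2$, and $s\mapsto K_{s-T}$ is analytic in $L^2$. Differentiating at $s=\beta$ gives
\begin{equation}\label{eq:score}
\partial_s\E_sR\big|_{s=\beta}=\E_\beta[R\eta],\qquad\eta=\frac{\partial_TK_T}{K_T}(X_0,X_T)-F'(\beta).
\end{equation}
The variable $\eta$ is centered. Since $(X_0,X_T)$ has density $K_T^2/Z$,
\[
\E_\beta\eta^2=Z^{-1}\sum_k(E_k+F'(\beta))^2e^{-\beta E_k}=F''(\beta).
\]
The bound on $\partial_\beta\Sigma_\beta$ follows from \eqref{eq:score} and \eqref{eq:quad}.

Next let $k=\lfloor\beta/2\tau\rfloor\ge\beta/4\tau$, and let $\xi_j=(X_{j\tau}-X_{(j-1)\tau})/\sqrt{2\tau}$ for $1\le j\le k$. By stationarity each $\xi_j$ is centered with covariance $D_\tau$. The function $K_\tau(x,y)e^{|x-y|^2/4\tau}$ is log-concave, so the joint density of the $\xi_j$ is $e^{-\sum_j|\xi_j|^2/2}$ times a log-concave function. By \eqref{eq:BL}, $D_\tau\preceq\Id$.

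For symmetric $B$, take $R=\frac1k\sum_j\xi_j^TB\xi_j$. Then $\E_sR=\Tr[BD_\tau(s)]$, and \eqref{eq:BL} gives $\var R\le4\|B\|_\HS^2/k$. The bound on $\partial_\beta D_\tau$ follows from \eqref{eq:score} and the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}[Increments detect wide directions]\label{lem:detect}
There is a universal $c_0>0$ with the following property. Let $0<\tau\le\beta/4$, and let $L$ be spanned by the eigenvectors of $\Sigma_\beta$ with eigenvalue at least $\tau$. Then $\Tr[P_LD_\tau(\beta)]\ge c_0\dim L$.
\end{lemma}

\begin{proof}
Given $X_0=x$, the process $W_s=(X_s,X_{-s})$, $0\le s\le\tau$, is the Doob transform of two independent Feynman--Kac processes by the function $K_{\beta-2s}$. It therefore solves
\[
dW_s=2\nabla\log K_{\beta-2s}(W_s)\,ds+\sqrt2\,dB_s,\qquad W_0=(x,x).
\]
The drift is smooth and Lipschitz, and it is the gradient of a concave function. So the derivative $J_s$ of the stochastic flow satisfies $\|J_s\|\le1$.

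We now use the standard argument for reverse Poincar\'e inequalities \cite{BGL14}. Fix a unit vector $u$. Let $\Gamma_s(w)=\E[u^TX_\tau\mid W_s=w]$ and $g(x)=\Gamma_0(x,x)$. From $\nabla\Gamma_0=\E[J_s^T\nabla\Gamma_s(W_s)]$ and It\^o's isometry,
\[
\var(u^TX_\tau\mid X_0=x)=2\int_0^\tau\E|\nabla\Gamma_s(W_s)|^2ds\ge2\tau|\nabla\Gamma_0(x,x)|^2\ge\tau|\nabla g(x)|^2 .
\]
Let $Y=X_0+\sqrt\tau\,G$. By \eqref{eq:BL}, $\E\var(g(X_0)\mid Y)\le\tau\,\E|\nabla g(X_0)|^2$. Hence
\begin{align*}
2\tau\,u^TD_\tau u&=\E\bigl(g(X_0)-u^TX_0\bigr)^2+\E\var(u^TX_\tau\mid X_0)\\
&\ge\E\bigl(g(X_0)-u^TX_0\bigr)^2+\E\var(g(X_0)\mid Y)\;\ge\;\tfrac12\,\E\var(u^TX_0\mid Y).
\end{align*}
Sum over an orthonormal basis of $L$ and apply Lemma~\ref{lem:mmse}.
\end{proof}

\subsection{Comparing the Gibbs state with the ground state}

Define $\ell(\beta)=\int_\beta^\infty\sqrt{F''(s)/s}\,ds$. We first count the wide directions of the Gibbs state and then bound their widths.

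\begin{lemma}[Number of wide directions]\label{lem:count}
For $0<\tau\le\beta/4$,
\[
\#\{i:\sigma_i^2(\beta)\ge\tau\}\le CN(c\tau)+C\tau\,\ell(\beta)^2 .
\]
\end{lemma}

\begin{proof}
Let $L$ be as in Lemma~\ref{lem:detect} and $d=\dim L$. By Lemma~\ref{lem:speed}, $D_\tau(s)$ has a limit $D$ as $s\to\infty$, and $\|D_\tau(\beta)-D\|_\HS\le4\sqrt\tau\,\ell(\beta)$. We have $D\preceq\Id$. Also $D\preceq2\Sigma/\tau$, because $D_\tau(s)\preceq2\Sigma_s/\tau$. So at most $N(c_0\tau/4)$ eigenvalues of $D$ exceed $c_0/2$. It follows that
\[
c_0d\le\Tr[P_LD_\tau(\beta)]\le N(c_0\tau/4)+\frac{c_0d}2+4\sqrt{d\tau}\,\ell(\beta).
\]
The last term is at most $c_0d/4+16\tau\ell(\beta)^2/c_0$, which gives the claim.
\end{proof}

\begin{lemma}[Total width]\label{lem:width}
There is a universal $\eps_0>0$ such that, for $0<r\le\eps_0\beta$,
\[
\Psi_\beta(r)\le\tfrac12\bigl(F(\beta)+r|F'(\beta)|\bigr)+C\,\frac\beta r\,\Psi(cr).
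\]
\end{lemma}

\begin{proof}
Let $\eps=r/\beta\le1/4$. For $s\ge\beta$ put $w(s)=s-\beta+r$, so that $\eps s\le w(s)\le s$. Integration by parts gives
\[
Q:=\int_\beta^\infty w(s)F''(s)\,ds=F(\beta)+r|F'(\beta)|.
\]
Let $d(s)=\#\{i:\sigma_i^2(s)\ge\eps s\}$. The function $s\mapsto\Psi_s(\eps s)$ is locally Lipschitz and vanishes for large $s$. By first-order perturbation of eigenvalues and Lemma~\ref{lem:speed}, for almost every $s$,
\[
-\frac d{ds}\Psi_s(\eps s)\le\frac{d(s)}s+2\sqrt{\kappa\,d(s)F''(s)}\le(1+4\kappa)\frac{d(s)}{w(s)}+\frac14w(s)F''(s).
\]
Integrate, and apply Lemma~\ref{lem:count} at inverse temperature $s$ with $\tau=\eps s$. This gives
\begin{equation}\label{eq:width}
\Psi_\beta(r)\le\frac Q4+C\int_\beta^\infty\frac{N(c\eps s)}{w(s)}ds+C\eps\int_\beta^\infty\frac{s\,\ell(s)^2}{w(s)}ds .
\end{equation}
Since $w(s)\ge\eps s$, the first integral is at most $\eps^{-1}\Psi(cr)$.

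We split the second integral at $2\beta$. By the Cauchy--Schwarz inequality,
\[
\ell(\beta)^2\le Q\int_\beta^\infty\frac{ds}{s\,w(s)}=\frac{Q\log(1/\eps)}{\beta-r}.
\]
The part over $[\beta,2\beta]$ is thus at most $2\beta\ell(\beta)^2\log(1+1/\eps)\le CQ\log^2(1/\eps)$. For $s\ge2\beta$ we have $w(s)\ge s/2$. By Hardy's inequality, the remaining part is at most
\[
2\int_{2\beta}^\infty\ell(s)^2ds\le8\int_{2\beta}^\infty s^2\ell'(s)^2ds=8\int_{2\beta}^\infty sF''(s)\,ds\le16Q .
\]
So the last term of \eqref{eq:width} is at most $C\eps\log^2(1/\eps)\,Q$. This is at most $Q/4$ if $\eps_0$ is small enough.
\end{proof}

Combining Lemmas~\ref{lem:thermal} and~\ref{lem:width}, and renaming $cr$ as $r$, eliminates the thermal covariance.

\begin{proposition}[Differential inequality]\label{prop:ode}
There is a universal $C_1\ge1$ such that, whenever $\beta\ge C_1r>0$,
\[
F(\beta)\le C_1r\,|F'(\beta)|+C_1\frac\beta r\,\Psi(r).
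\]
\end{proposition}

\subsection{Upper bound on \texorpdfstring{$F$}{F}}

\begin{proposition}[Summing over scales]\label{prop:chain}
Let $b>0$ and $M\ge F_0(b)$. Put
\[
n_j=\#\{i:b\omega_i<2^j\},\qquad h_j=\log\Bigl(1+\frac{n_j}M\Bigr),\qquad\Theta=1+\sum_{j\ge0}2^{-j}h_j .
\]
Then $F(C\Theta b)\le C\Theta M$.
\end{proposition}

\begin{proof}
By \eqref{eq:phi} we have $\Psi(b)\le M$ and $n_0\le eM$. Hence
\[
\Psi(2^{-j}b)\le\Psi(b)+jn_j\le2^je^{h_j}M .
\]
Let $\bar\beta=8C_1\Theta b$ and $A_j=2C_1(\bar\beta/b)4^je^{h_j}M$. The levels $A_j$ increase to infinity.

Suppose $\beta\in[C_1b,\bar\beta]$ and $F(\beta)\ge A_j$. In Proposition~\ref{prop:ode} with $r=2^{-j}b$, the last term is at most $A_j/2$. Therefore $-(\log F)'(\beta)\ge2^j/(2C_1b)$. Since $F$ is decreasing, the set of $\beta\in[C_1b,\bar\beta]$ with $A_j\le F(\beta)\le A_{j+1}$ has length at most $2C_1b\,2^{-j}(\log4+h_{j+1})$.

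These lengths sum to at most $6C_1\Theta b$, which is less than $\bar\beta-C_1b$. As $F$ is finite, we conclude that $F(\bar\beta)\le A_0\le C\Theta M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is \eqref{eq:lower}. The function $q$ is increasing and satisfies $q(x)\le x$. Take $M=\sum_i\phi(q(b\omega_i))\ge F_0(b)$. By \eqref{eq:phi}, $n_j\le e^{q(2^j)}M$, and so
\[
\Theta\le1+\sum_{j\ge0}\Bigl(2^{-j}\log2+\frac1{\log^2(e+2^j)}\Bigr)\le C .
\]
Proposition~\ref{prop:chain} and the monotonicity of $F$ give $F(Cb)\le CM$. Setting $b=\beta/C$ proves the upper bound.
\end{proof}

\section{Entropy, cooling and eigenvalue counts}\label{sec:applications}

Write $\Theta_n=\log\log(16n)\ge1$.

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
The lower bound follows from \eqref{eq:lower} and the definition of $S$. For the upper bound it suffices to show that
\begin{equation}\label{eq:loglog}
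F(C\Theta_nb)\le C\Theta_nF_0(b)\qquad\text{for all }b>0,
\end{equation}
since then $S(E)\le C\Theta_n(bE+F_0(b))$ for every $b$.

If $F_0(b)\ge1$, apply Proposition~\ref{prop:chain} with $M=F_0(b)$. Here $n_j/M\le\min(e^{2^j},n)$, so $\Theta\le C\Theta_n$.

If $F_0(b)<1$, then $\phi(b\omega_1)<1$ and hence $b\omega_1>1/3$. Choose $b'<b$ with $F_0(b')=1$. By the first case, $Z(C\Theta_nb')\le e^{C\Theta_n}$. By \eqref{eq:gap}, for $t>0$,
\[
F(C\Theta_nb'+t)\le Z(C\Theta_nb'+t)-1\le e^{C\Theta_n-t\omega_1/\kappa}.
\]
Take $t=\kappa(3C\Theta_n+1)b$. After enlarging $C$ we obtain
\begin{equation}\label{eq:cold}
F(C\Theta_nb)\le e^{-b\omega_1}\le F_0(b)\qquad\text{whenever }F_0(b)<1 .
\end{equation}
This proves \eqref{eq:loglog}.
\end{proof}

Our first corollary concerns frequencies that follow a power law, as phonons in a crystal do. In this case the logarithm in $q$ has no effect.

\begin{corollary}[Debye's law]
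Let $V$ be a convex potential, and suppose $\#\{i:\omega_i\le t\}\le At^\nu$ for all $t>0$, where $A,\nu>0$. If $\#\{i:\omega_i\le T\}\ge aT^\nu$, then
\[
c\,aT^\nu\le F(1/T)\le C_\nu AT^\nu,
\]
where $C_\nu$ depends only on $\nu$.
\end{corollary}

\begin{proof}
Each frequency $\omega_i\le T$ contributes at least $\phi(1)$ to $F_0(1/T)$, which gives the lower bound. By integration by parts, the upper bound in Theorem~\ref{thm:main} is at most $CAT^\nu\int_0^\infty\nu x^{\nu-1}\phi(q(cx))\,dx$. This integral is finite.
\end{proof}

The weight of the ground state in the Gibbs state is $1/Z(\beta)$. The next corollary says how far one must cool for this weight to approach one.

\begin{corollary}[Cooling to the ground state]
Let $V$ be a convex potential on $\R^n$ and $\beta_*=\max_i\log(1+i)/\omega_i$. If $\beta\le\beta_*$, then $1/Z(\beta)\le1-c$. If $k\ge1$ and $\beta\ge Ck\,\Theta_n\beta_*$, then $1/Z(\beta)\ge1-4^{-k}$.
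\end{corollary}

\begin{proof}
If $i$ attains the maximum, then $F_0(\beta_*)\ge i/(1+i)\ge1/2$. The first claim follows from \eqref{eq:lower}. For $b=2k\beta_*$ we have $F_0(b)\le-\sum_{i\ge2}\log(1-i^{-2})=\log2<1$ and $e^{-b\omega_1}\le4^{-k}$. The second claim follows from \eqref{eq:cold}.
\end{proof}

The last corollary refers only to the spectrum. For the isotropic oscillator, the number that it bounds is exactly $\binom{n+m}m$.

\begin{corollary}[Few low-lying eigenvalues]
For every convex potential on $\R^n$ and every integer $m\ge1$,
\[
\#\{k:\lambda_k-\lambda_0\le m(\lambda_1-\lambda_0)\}\le\binom{n+m}m^{C}.
\]
\end{corollary}

\begin{proof}
Let $x=b\omega_1$, and apply Proposition~\ref{prop:chain} with $M=n\phi(x)$. Then $h_j=0$ for $2^j\le x$, and $h_j\le x+\log2$ for all $j$. So $\Theta\le C$ and
\begin{equation}\label{eq:smallest}
F(Cx/\omega_1)\le Cn\,\phi(x)\qquad\text{for all }x>0 .
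\end{equation}
By \eqref{eq:gap}, the logarithm of the count is at most $\beta m\omega_1+F(\beta)$ for any $\beta>0$. Choosing $\beta=Cx/\omega_1$ with $x=\log(1+n/m)$ bounds it by
\[
C\Bigl(m\log\frac{n+m}m+n\log\frac{n+m}n\Bigr)\le3C\log\binom{n+m}m.\qedhere
\]
\end{proof}

\appendix
\section{Reduction to regular potentials}\label{app}

Theorem~\ref{thm:main} and the bounds \eqref{eq:gap}, \eqref{eq:loglog}, \eqref{eq:cold} and \eqref{eq:smallest} are preserved along any sequence of potentials for which $E_1$, $\Sigma$ and each $Z(\beta)$ converge. Theorem~\ref{thm:entropy} and the corollaries follow from these bounds. We approximate a convex potential $V$ in three steps.

First, the Moreau envelopes $V_k(x)=\min_y\{V(y)+k|x-y|^2\}$ are convex potentials with Lipschitz gradient, and they increase to $V$. Second, for a fixed potential $U$ of this kind, $U+\delta|x|^2$ decreases to $U$ as $\delta\to0$, and $C_c^\infty(\R^n)$ is a common form core. Third, convolving $U+\delta|x|^2$ with a narrow even mollifier gives a regular potential, at a uniform distance that tends to zero with the width of the mollifier.

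The resolvents converge strongly in each step. For the first two steps this is monotone convergence of quadratic forms, where the limiting resolvent is extended by zero outside $\{V<\infty\}$. All these potentials are bounded below by $V_1$. The operator $-\Delta+V_1$ has compact resolvent, and its heat semigroup is trace class by the Golden--Thompson--Symanzik inequality. Consequently the eigenvalues converge, the ground states converge in $L^2$, and $Z(\beta)$ converges by dominated convergence. Finally, the densities $\psi^2$ are log-concave and converge in $L^1$, so their moments converge as well.

\end{document}
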